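\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\title{An elementary proof of the eleven-variable Vasc inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a proof by elementary calculus that the cyclic sum
$\sum_i (x_i-x_{i+1})/(x_{i+1}+x_{i+2})$ of eleven positive real variables
is nonnegative, and that it vanishes only at constant tuples. A second
derivative in one explicit direction excludes nonconstant interior minima.
When a coordinate is zero, two inequalities in two variables telescope
around the cycle and give a positive lower bound. The numerical input is
a table of nine values, formed from twelve logarithms; no machine
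certificate is used. The same proof covers three, five, seven and nine
variables.
\end{abstract}

\section{Introduction}\label{sec:intro}
This article gives a proof of the eleven-variable Vasc inequality that can
be checked by hand. For $x=(x_0,\ldots,x_{n-1})$, with subscripts modulo
$n$, put
\begin{equation}\label{eq:cyclic}
 C_n(x)=\sum_{i=0}^{n-1}\frac{x_i-x_{i+1}}{x_{i+1}+x_{i+2}}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $n\in\{3,5,7,9,11\}$ and $x\in\R_{>0}^n$. Then $C_n(x)\geq0$, with
equality if and only if $x_0=\cdots=x_{n-1}$.
\end{theorem}

The proof has an interior part and a boundary part. For odd $n$, the sums
$x_i+x_{i+1}$ are linear coordinates. We move each of them at a speed equal
to its square. At every nonconstant positive tuple, the second derivative
of $C_n$ along this line is negative. It therefore remains to treat tuples
with a zero coordinate.

On the boundary we cut the cycle at the zero and pass to ratios of
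neighboring coordinates. The sum becomes a chain of terms of two
alternating kinds, each depending on two ratios. We construct explicit
functions $F$ and $G$ of one variable such that, up to constants, the terms
are bounded below alternately by $F(a)-G(b)$ and $G(b)-F(a)$. Adding these
bounds cancels all the variables and leaves a positive number.

\subsection{Related work and contribution}
The history of the problem is summarized in~\cite{GQCF}. The inequality
was known for $n=3,4,5,7$, and it fails for even $n\geq6$ and odd
$n\geq13$. Guo, Qiu, Cao and Feng~\cite{GQCF} settled $n=9$ with a
certificate covering $8!$ cones. We know of two complete proofs for $n=11$,
both computer-assisted. Xu and Yu~\cite{XuYu} certify a polynomial on each
of $10!$ cones. Guo, Qiu, Cao, Feng and Gao~\cite{GQCFG}, whose work is
closest to ours, also separate a boundary estimate from a reduction to the
boundary. They prove both by sum-of-squares identities, with $606$ matrices
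and about $54$ megabytes of data, and verify the result in Lean.

Our methods have precedents in the study of Shapiro's sum
$\sum_i x_i/(x_{i+1}+x_{i+2})$. The exclusion of nonconstant interior
minima by a second variation is due to Nowosad~\cite{Nowosad};
Lemma~\ref{lem:interior} is a direct form of his idea for $C_n$.
Drinfeld~\cite{Drinfeld} used ratios with product one and convex minorants
in their logarithms to find the asymptotic constant for Shapiro's sum.
Elbert~\cite{Elbert} found the corresponding constant for a sum equivalent
to $C_n+n$. Telescoping lower bounds are a standard device for
nearest-neighbor chains, as in the effective potentials of Chou and
Griffiths~\cite{ChouGriffiths}.

The contribution here is the pair $F,G$ and the two inequalities it
satisfies. Together with the interior argument, they replace the machine
certificates and also determine the equality case. The proof uses no result
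from the works just cited.

\section{Reduction to a boundary sign condition}\label{sec:reduction}
Let $n\geq3$ be odd, and write
\[
 s_i=x_i+x_{i+1},\qquad q_i=\frac{s_i}{s_{i+1}},\qquad
 \Omega=\{x\in\R_{\geq0}^n: s_i>0\text{ for all }i\}.
\]
The function $C_n$ is continuous on $\Omega$ and invariant under rotation
and positive scaling. Since $x_i-x_{i+1}=s_i-2x_{i+1}$, we have
\begin{equation}\label{eq:qform}
 C_n(x)=\sum_i q_i-2\sum_i\frac{x_i}{s_i},\qquad \prod_i q_i=1.
\end{equation}

\begin{lemma}[Interior minima]\label{lem:interior}
For odd $n\geq3$, every local minimum point of $C_n$ in $\R_{>0}^n$ is a
constant tuple.
\end{lemma}
\begin{proof}
Let $x$ be such a point, and put
$h_i=\frac12\sum_{j=0}^{n-1}(-1)^js_{i+j}^2$. As $n$ is odd,
$h_i+h_{i+1}=s_i^2$. For small real $\tau$ it follows that
\[
 C_n(x+\tau h)=\sum_i
 \frac{x_{i-1}-x_i+\tau(h_{i-1}-h_i)}{s_i(1+\tau s_i)}.
\]
The coefficient of $\tau^2$ in the Taylor expansion is
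\[
 \sum_i(x_{i-1}-x_i)s_i-\sum_i(h_{i-1}-h_i)
 =\sum_i(x_{i-1}x_{i+1}-x_i^2)
 =-\frac12\sum_i(x_{i-1}-x_{i+1})^2.
\]
At a local minimum this coefficient is nonnegative. Hence
$x_{i-1}=x_{i+1}$ for all $i$, and $x$ is constant because $n$ is odd.
\end{proof}

\begin{lemma}\label{lem:reduction}
Let $n\geq3$ be odd. Suppose that $C_n(x)>0$ for every $x\in\Omega$ with a
zero coordinate. Then $C_n\geq0$ on $\Omega$, with equality exactly at the
constant tuples.
\end{lemma}
\begin{proof}
The set $K=\{x\in\Omega:\sum_i x_i=1,\ C_n(x)\leq0\}$ contains a constant
tuple. For $x\in K$, formula~\eqref{eq:qform} gives $\sum_iq_i\leq2n$, so
$s_{i+1}\geq s_i/(2n)$ for all $i$. Some $s_i$ is at least $2/n$, and thus
every $s_i$ is at least $(2/n)(2n)^{1-n}$. Therefore $K$ is compact.

By scaling, a point that minimizes $C_n$ on $K$ also minimizes it on
$\Omega$. Any minimum point on $\Omega$ has $C_n\leq0$, so it is positive by
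hypothesis and constant by Lemma~\ref{lem:interior}. The minimum is
therefore zero, and it is attained exactly at the constant tuples.
\end{proof}

\section{The auxiliary functions}\label{sec:functions}
Logarithms are natural. Fix the exact constants
\[
 \lambda=0.695,\qquad \nu=0.64,\qquad \mu=\lambda+\nu=1.335,\qquad
 \eps=0.0027.
\]

\subsection{Tangent bounds}
For $q,r>0$, put
\[
 \phi(q)=q-1-\lambda\log q,\qquad g(r)=r-1-r\log r.
\]
The inequality $\log(q/r)\leq q/r-1$, with $r=\lambda+m$, gives
\begin{equation}\label{eq:tangent}
 \phi(q)\geq g(\lambda+m)+m\log q\qquad(q>0,\ m\geq0).
\end{equation}
Denote the remainder for $m=\nu$ by
\[
 Y(q)=q-1-\mu\log q-g(\mu).
\]
Thus $Y\geq0$, $Y(\mu)=0$, and $Y$ decreases on $(0,\mu]$. With
\[
 W(u)=2u+\nu\log(1-u)\qquad(0\leq u<1),
\]
we have the identity
\begin{equation}\label{eq:identity}
 \phi\Bigl(\frac{1-a}{1-b}\Bigr)+2(a-b)
 =W(a)-W(b)+g(\mu)+Y\Bigl(\frac{1-a}{1-b}\Bigr).
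\end{equation}
The left side is one of the two kinds of term in the boundary chain; the
other is $\phi(b/a)$. For $a,b\in[0.2,0.6]$, the function $W$ gives adequate
telescoping bounds for both kinds. We obtain $F$ and $G$ by modifying $W$
toward the ends of the unit interval.

\subsection{Definition of $F$ and $G$}
The function $b-\lambda\log b-W(b)$ has derivative
$(b^2+0.335b-0.695)/(b(1-b))$ on $(0,1)$. It attains its minimum $\kappa$
at $\beta$, where
\[
 \beta=\frac{\sqrt{2.892225}-0.335}{2}=0.682827\ldots,\qquad
 \kappa=-\beta-\lambda\log\beta-\nu\log(1-\beta).
\]
Define
\[
 U(b)=b-\lambda\log b-\kappa,\qquad
 V(a)=\begin{cases}
 W(a),&0\leq a\leq0.6,\\
 W(0.6)+0.24\log(a/0.6),&0.6\leq a<1.
 \end{cases}
\]
Then $U\geq W$ on $(0,1)$, with equality at $\beta$. Finally, set
\begin{equation}\label{eq:FG}
 F(a)=\min\{V(a),\,0.681\},\qquad
 G(b)=\begin{cases}
 W(b)-Y\bigl(\frac1{1-b}\bigr),&0<b\leq1-1/\mu,\\
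 W(b),&1-1/\mu\leq b\leq\beta,\\
 U(b),&\beta\leq b<1.
 \end{cases}
\end{equation}
Here $1-1/\mu=0.2509\ldots$, and the pieces agree at their common
endpoints. The definitions give
\begin{equation}\label{eq:ends}
 F(0)=0,\qquad G\leq W\ \text{ on }(0,\beta],\qquad
 G\leq U\ \text{ on }(0,1).
\end{equation}

\begin{lemma}\label{lem:V}
On $(0,1)$, the function $V$ is continuously differentiable and satisfies
$V\geq W$ and
\[
 \min\Bigl\{\frac{u}{1-u},\,0.205\Bigr\}\leq uV'(u)\leq0.378.
\]
Moreover, $uV'(u)\geq0.24$ for $0.2\leq u<1$.
\end{lemma}
\begin{proof}
Write $uW'(u)$ in three ways:
\[
 uW'(u)=0.24+\frac{2(u-0.2)(0.6-u)}{1-u}
 =2.64-2(1-u)-\frac{0.64}{1-u}
 =(1.36-2u)\frac{u}{1-u}.
\]
The first form shows that the derivatives of the two pieces of $V$ agree
at $0.6$, that $V'\geq W'$ beyond this point, and that $uV'(u)\geq0.24$ for
$u\geq0.2$. By the arithmetic--geometric mean inequality, the second form
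is at most $2.64-1.6\sqrt2<0.378$. The third form is at least $u/(1-u)$
for $u\leq0.18$, and at least $0.96\cdot9/41>0.205$ for
$0.18\leq u\leq0.2$.
\end{proof}

\subsection{Numerical values}
Table~\ref{tab:values} lists every logarithmic quantity that we need to
evaluate. Each comparison that uses the table holds with a margin greater
than $5\cdot10^{-5}$, so rounding does not affect it.

\begin{table}[ht]
\centering\small
\caption{The nine numerical values, each with error less than $10^{-6}$.}
\label{tab:values}
\begin{tabular}{@{}llr@{}}
\toprule
Quantity & Expression & Value\\
\midrule
$g(\lambda)$ & $-0.305-0.695\log0.695$ & $-0.052129$\\
$g(\mu)$ & $0.335-1.335\log1.335$ & $-0.050723$\\
$g(0.935)$ & $-0.065-0.935\log0.935$ & $-0.002160$\\
$g(1.073)$ & $0.073-1.073\log1.073$ & $-0.002602$\\
$g(0.9)+Y(1.25)$ & $-0.185-0.9\log0.9+1.335\log1.068$ & $-0.002349$\\
$\kappa$ & $-\beta-0.695\log\beta-0.64\log(1-\beta)$ & $0.317242$\\
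$W(0.68)$ & $1.36+0.64\log0.32$ & $0.630762$\\
$V(0.78625)$ & $1.2+0.64\log0.4+0.24\log(0.78625/0.6)$ & $0.678457$\\
$\rho$ & $0.84125-0.695\log0.855$ & $0.950124$\\
\bottomrule
\end{tabular}
\end{table}

\section{The first two-variable inequality}\label{sec:first}
\begin{proposition}\label{prop:first}
For $a,b\in(0,1)$,
\begin{equation}\label{eq:first}
 \phi(b/a)\geq G(b)-F(a)-\eps.
\end{equation}
\end{proposition}
\begin{proof}
For $b\geq\beta$, the difference
\[
 \phi(b/a)-G(b)=b(1/a-1)-1+\lambda\log a+\kappa
\]
increases with $b$. We may therefore assume $b\leq\beta$, so that
$G(b)\leq W(b)\leq V(b)$. We check~\eqref{eq:first} for each of the two
entries in the minimum defining $F$.

The maximum of $W$ is $W(0.68)$. Hence~\eqref{eq:tangent} with $m=0$ gives
\[
 \phi(b/a)+0.681-G(b)\geq g(\lambda)+0.681-W(0.68)>-0.002>-\eps.
\]

It remains to show that $\Delta=\phi(b/a)+V(a)-G(b)$ is at least $-\eps$.
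Put $z=b/(1-b)$ and
\[
 m=\begin{cases}
 0.378,&b\geq a,\\
 0.24,&0.2\leq b<a,\\
 \min\{z,0.205\},&b<\min\{a,0.2\}.
 \end{cases}
\]
By Lemma~\ref{lem:V}, we have $uV'(u)\leq m$ on $[a,b]$ in the first case,
and $uV'(u)\geq m$ on $[b,a]$ in the other two. In every case,
$V(b)-V(a)\leq m\log(b/a)$. Thus~\eqref{eq:tangent} yields
\[
 \Delta\geq g(\lambda+m)+V(b)-G(b).
\]
In the first two cases the right side is at least $g(1.073)$ or
$g(0.935)$, and both numbers exceed $-\eps$.

In the third case $0<z<0.25$, and the right side is
$g(\lambda+m)+Y(1+z)$. For $z\geq0.205$, this is at least
$g(0.9)+Y(1.25)>-\eps$. For $z\leq0.205$, it equals
$\psi(z)=g(\lambda+z)+Y(1+z)$. Since $\lambda\mu<1$ and $\mu<2$,
\[
 \psi''(z)=-\frac1{\lambda+z}+\frac{\mu}{(1+z)^2}<0\qquad(z\geq0).
\]
We have just bounded $\psi(0.205)$, and
$\psi(0)=g(\lambda)-g(\mu)>-\eps$. Concavity gives $\psi>-\eps$ on
$[0,0.205]$.
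\end{proof}

\section{The second two-variable inequality}\label{sec:second}
The second inequality follows directly from~\eqref{eq:identity} when
$a\leq0.6$. For larger $a$ we use the following lemma, with $c=1-a$ and
$t=1-b$.

\subsection{A one-variable minimum}
\begin{lemma}\label{lem:envelope}
For $0<c\leq0.4$ and $0<t<1$,
\begin{equation}\label{eq:envelope}
 \phi(c/t)+2(t-c)+U(1-t)-g(\mu)\geq F(1-c).
\end{equation}
\end{lemma}
\begin{proof}
The derivative of the left side with respect to $t$ is
$(\gamma(t)-c)/t^2$, where
\[
 \gamma(t)=t^2+\frac{\lambda t}{1-t}
\]
increases from $0$ to $\infty$. The minimum over $t$, which we call $R(c)$,
is therefore attained where $\gamma(t)=c$. From now on $t$ denotes this
solution. It depends smoothly on $c$, and $t<1/3$ because
$\gamma(1/3)>0.4$. Put $p=\lambda+t(1-t)$, so that $c/t=p/(1-t)$.
Substitution gives
\begin{equation}\label{eq:R}
 R(c)=\frac{p}{1-t}+t-2c-\lambda\log p-\kappa-g(\mu).
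\end{equation}

We first bound $R''$. Since the $t$-derivative vanishes at the minimum,
\[
 R'(c)=\frac1t-\frac{\lambda}{c}-2=\sigma(t)-2,\qquad
 \sigma(t)=\frac{1+\lambda-t}{p}.
\]
For $0<t<1/3$ we have $p<0.92$, $\sigma>1.4$ and $1-2t>1/3$. Hence
\[
 -\sigma'(t)=\frac{1+(1-2t)\sigma(t)}{p}>\frac32,\qquad
 0<\gamma'(t)=2t+\frac{\lambda}{(1-t)^2}<\frac94,
\]
and $R''=\sigma'/\gamma'<-2/3$. The second derivative of $V(1-c)$ is
$-0.24/(1-c)^2\geq-2/3$. Consequently both $R(c)$ and $R(c)-V(1-c)$ are
concave on $(0,0.4]$.

Let $c_1=\gamma(0.2)=0.21375$. Formula~\eqref{eq:R} and
Table~\ref{tab:values} give
\[
 \lim_{c\to0^+}R(c)=1+g(\lambda)-\kappa-g(\mu)>0.681,\qquad
 R(c_1)=\rho-\kappa-g(\mu)>0.681.
\]
By concavity, $R(c)\geq0.681\geq F(1-c)$ on $(0,c_1]$.

On $[c_1,0.4]$ we compare $R$ with $V$. At the left endpoint,
$R(c_1)>0.681>V(0.78625)=V(1-c_1)$. At the right endpoint,
identity~\eqref{eq:identity}, together with $Y\geq0$ and $U\geq W$, gives
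$R(0.4)\geq W(0.6)=V(0.6)$. By concavity again,
$R(c)\geq V(1-c)\geq F(1-c)$ on $[c_1,0.4]$.
\end{proof}

\subsection{The inequality on the full range}
\begin{proposition}\label{prop:second}
For $0\leq a<1$ and $0<b<1$,
\begin{equation}\label{eq:second}
 \phi\Bigl(\frac{1-a}{1-b}\Bigr)+2(a-b)\geq F(a)-G(b)+g(\mu).
\end{equation}
\end{proposition}
\begin{proof}
By~\eqref{eq:identity}, the assertion is equivalent to
\begin{equation}\label{eq:second-Y}
 Y\Bigl(\frac{1-a}{1-b}\Bigr)+G(b)-W(b)\geq F(a)-W(a).
\end{equation}

Suppose that $a\leq0.6$. Then the right side of~\eqref{eq:second-Y} is at
most zero. If $b\geq1-1/\mu$, the left side is nonnegative because $Y\geq0$
and $G(b)\geq W(b)$. If $b\leq1-1/\mu$, it equals
$Y\bigl(\frac{1-a}{1-b}\bigr)-Y\bigl(\frac1{1-b}\bigr)$, which is
nonnegative because $Y$ decreases on $(0,\mu]$.

Suppose that $a>0.6$. For $b\leq1-1/\mu$, the left side
of~\eqref{eq:second-Y} equals $-a/(1-b)-\mu\log(1-a)$ and decreases with
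$b$. For $1-1/\mu\leq b\leq\beta$, it equals
$Y\bigl(\frac{1-a}{1-b}\bigr)$. This also decreases with $b$, since the
argument of $Y$ increases and stays below $0.4/(1-\beta)<1.3<\mu$. It is
therefore enough to treat $b\geq\beta$. There $G=U$,
and~\eqref{eq:second} is Lemma~\ref{lem:envelope} with $c=1-a$ and $t=1-b$.
\end{proof}

\section{The boundary sign}\label{sec:boundary}
\begin{proposition}\label{prop:boundary}
Let $n=2k+1$ with $1\leq k\leq5$. If $x\in\Omega$ has a zero coordinate,
then $C_n(x)\geq0.0006$.
\end{proposition}
\begin{proof}
Rotate so that $x_0=0$. By continuity we may assume that all other
coordinates are positive. For $0\leq i\leq2k$, put
\[
 y_i=\begin{cases}x_i/s_i,&i\text{ odd},\\
 x_{i+1}/s_i,&i\text{ even}.\end{cases}
\]
Then $y_0=1$, $y_{2k}=0$, and the other $y_i$ lie in $(0,1)$. These
definitions give
\[
 q_{2j}=\frac{y_{2j+1}}{y_{2j}}\quad(0\leq j<k),\qquad
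 q_{2j-1}=\frac{1-y_{2j}}{1-y_{2j-1}}\quad(1\leq j\leq k),
\]
and
\[
 \sum_{i=0}^{2k}\Bigl(1-\frac{2x_i}{s_i}\Bigr)
 =1+2\sum_{j=1}^k(y_{2j}-y_{2j-1}).
\]
Since $\prod_iq_i=1$, we have $\sum_i(q_i-1)=\sum_i\phi(q_i)$.
Formula~\eqref{eq:qform} becomes
\begin{align*}
 C_n(x)={}&\phi(q_{2k})+\bigl[1+\phi(y_1)\bigr]
  +\sum_{j=1}^{k-1}\phi\Bigl(\frac{y_{2j+1}}{y_{2j}}\Bigr)\\
 &+\sum_{j=1}^{k}\Bigl[\phi\Bigl(\frac{1-y_{2j}}{1-y_{2j-1}}\Bigr)
     +2(y_{2j}-y_{2j-1})\Bigr].
\end{align*}
The first term is at least $g(\lambda)$ by~\eqref{eq:tangent}. The second
equals $\kappa+U(y_1)$, which is at least $\kappa+G(y_1)$
by~\eqref{eq:ends}. Propositions~\ref{prop:first} and~\ref{prop:second}
bound the two sums, so
\begin{align*}
 C_n(x)\geq{}&g(\lambda)+\kappa+G(y_1)
  +\sum_{j=1}^{k-1}\bigl[G(y_{2j+1})-F(y_{2j})-\eps\bigr]\\
 &+\sum_{j=1}^{k}\bigl[F(y_{2j})-G(y_{2j-1})+g(\mu)\bigr].
\end{align*}
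All values of $F$ and $G$ cancel except $F(y_{2k})=F(0)=0$. As $g(\mu)<0$
and $k\leq5$, we obtain
\begin{align*}
 C_n(x)&\geq g(\lambda)+\kappa+k\,g(\mu)-(k-1)\eps\\
 &\geq g(\lambda)+\kappa+5g(\mu)-4\eps>0.0006.
\end{align*}
For the last comparison, Table~\ref{tab:values} gives
$-0.052129+0.317242-0.253615-0.0108=0.000698$, with error less than
$10^{-5}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each stated $n$, Proposition~\ref{prop:boundary} supplies the
hypothesis of Lemma~\ref{lem:reduction}. Since $\R_{>0}^n\subset\Omega$,
that lemma gives both the inequality and its equality case.
\end{proof}

\section{Discussion}\label{sec:discussion}
The interior argument holds for every odd $n\geq3$, and the two-variable
inequalities do not involve $n$. The restriction $n\leq11$ enters only in
the final addition of constants. Tuples with several zeros need no separate
treatment, because the boundary bound is uniform and passes to limits
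in $\Omega$.

The constant $\lambda$ acts as a Lagrange multiplier for the constraint
$\prod_iq_i=1$, and $\mu$ is the point of tangency for the ratios of odd
index. Their values are explained by the boundary tuple
\[
 (0,20,9,13,10,7,9,3,9,0,13),
\]
at which $C_{11}\approx0.0094$. Its ratios $q_1,q_3,q_5,q_7$ are close to
$\mu$, while $q_8$ and $q_{10}$ are close to $\lambda$. This small value of
$C_{11}$ is also the reason for fixing the constants to three decimal
places. Replacing the last entry by the three entries $12,0,15$ gives
$C_{13}\approx-0.033$, in agreement with the known failure for thirteen
variables.

\end{document}
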